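# A Short Proof of the Cyclic Forgetting Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Swartworth, Needell, Ward, Kong and Jeong showed that cycling $m$ times through $T$ normalized, jointly realizable linear regression tasks leaves forgetting $O(T^2/m)$, uniformly over the tasks and the dimension. Their proof determines the union of the numerical ranges of products of $T$ orthogonal projections and then applies the Crouzeix–Palencia theorem. We prove the bound in the explicit form $T^2/(2\sqrt2\,m)$, for all $T,m\ge1$, using only the Pythagorean theorem and the Cauchy–Schwarz inequality. The proof does not involve numerical ranges, but we also give a short, separate proof of their characterization.

## 1 Introduction

A model trained on one task after another may lose accuracy on the tasks it saw earlier. Evron et al. [Evr+22] studied this forgetting for linear regression, where learning a task projects the parameter vector onto that task's solution space. When $T$ tasks are repeated in a fixed order, learning is the method of cyclic projections, also known as the block Kaczmarz method. The iterates may converge arbitrarily slowly, but the forgetting decays at a rate that does not depend on the tasks.

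### 1.1 Related work

For normalized, jointly realizable tasks in $\mathbb R^d$, [Evr+22] bounded the forgetting after $m$ cycles by $O(\min\{T^{3/2}/\sqrt m,\ Td/m\})$. They also gave a worst-case lower bound of $\Omega(T/m)$ for $m\ge T\ge3$. Swartworth et al. [Swa+23] proved the dimension-free upper bound $O(T^2/m)$.

Their argument starts from a reduction in [Evr+22] to the quantity $\|A^m(I-A)\|$, where $A$ is a product of $T$ orthogonal projections. It then has three steps:

1. Confine the numerical range $W(A)$ to a region bounded by a sinusoidal spiral, by analyzing the critical points of a cyclic product of inner products.
2. Estimate the maximum of $|z^m(1-z)|$ over that region.
3. Apply the theorem of Crouzeix and Palencia [CP17] that $\|p(A)\|\le(1+\sqrt2)\sup_{W(A)}|p|$ for every polynomial $p$.

Cyclic products of inner products are known in quantum information as Bargmann invariants. Their range was found there by Pratapsi et al. [Pra+25] and Xu [Xu25], following Li and Tan [LT25]. The elementary argument of [Pra+25] can replace the critical point analysis. This gives the simplest proof that we can assemble from earlier work, but it still needs steps 2 and 3.

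For a fixed product $A$, the rate $\|A^m(I-A)\|=O(1/m)$ appears in the work of Badea and Seifert [BS16], again through numerical ranges. Reich and Zalas [RZ23] used it to bound the average distance to the subspaces. The forgetting bound requires, in addition, that the implied constant be $O(T)$.

### 1.2 Our approach

We replace all three steps by Lemmas 4 and 5 below, each proved in a few lines. The idea is to run the projections on the *displacement* $x-Ax$ as well as on $x$. If the displacement is large, then one cycle must substantially shorten either $x$ or the displacement itself. This makes a weighted sum of their squared norms nonincreasing, and the bound follows.

The reduction in Lemma 3 is from [Evr+22], and we reprove it. The expansion of $I-A$ that we use is standard, and it is used inside an inner product in [RZ23, (4.17)–(4.18)]. Our potential is a discrete version of the classical time-weighted energies used to prove smoothing for parabolic equations. Our contribution is the inequality of Lemma 4 and its use in that potential.

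## 2 Setting and main results

Let $S=((X_t,y_t))_{t=1}^T$ be a sequence of tasks, with $X_t\in\mathbb R^{n_t\times d}$ and $y_t\in\mathbb R^{n_t}$. Norms are Euclidean for vectors and spectral for matrices. As in [Evr+22; Swa+23], we assume:

- **Normalization.** $\|X_t\|\le1$ for every $t$.
- **Joint realizability.** Some $w^*$ with $\|w^*\|\le1$ satisfies $X_tw^*=y_t$ for every $t$.

The learner starts at $w_0=0$. At step $n$ it takes the task $t\equiv n \pmod T$ and lets $w_n$ be the point of $\{w:X_tw=y_t\}$ nearest to $w_{n-1}$. The forgetting after $m$ cycles is

$$F_S(mT):=\frac1T\sum_{t=1}^T\|X_tw_{mT}-y_t\|^2 .$$

Throughout, we write $K:=\sqrt{T(T+1)/2}$.

**Theorem 1.** *For all $T,m,d\ge1$ and every sequence $S$ of $T$ normalized, jointly realizable tasks in $\mathbb R^d$,*

$$F_S(mT)\le\frac{(T-1)K}{2m}\le\frac{T^2}{2\sqrt2\,m}.$$

The other result of [Swa+23] concerns the numerical range

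$$W(A):=\{\langle Ax,x\rangle : x\in\mathbb C^d,\ \|x\|=1\}$$

of a real or complex matrix, where $\langle x,y\rangle=y^*x$. For $k\ge2$, let $\omega=e^{2\pi i/k}$ and let $\Pi_k$ be the convex hull of the $k$th roots of unity. Define

$$\Gamma_k:=\{z^k:z\in\Pi_k\}=\{r\,(1-s+s\omega)^k : r,s\in[0,1]\}.$$

The two descriptions agree because $\Pi_k$ is the union of the rotations of $\operatorname{conv}\{0,1,\omega\}$ by powers of $\omega$. We have $\Gamma_2=[0,1]$. For $k\ge3$, $\Gamma_k$ is the closed region bounded by the sinusoidal spiral $s\mapsto(1-s+s\omega)^k$, $0\le s\le1$.

**Theorem 2.** *If $A$ is a product of $T\ge1$ real or complex orthogonal projections, then $W(A)\subseteq\Gamma_{T+1}$. Conversely, each point of $\Gamma_{T+1}$ lies in $W(A)$ for some such product on $\mathbb C^2$, and for some such product on $\mathbb R^4$.*

Sections 3 and 4 prove the two theorems independently of each other.

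## 3 Proof of the forgetting bound

Let $P_1,\dots,P_T$ be any orthogonal projections on $\mathbb R^d$ or $\mathbb C^d$, and set

$$A:=P_T\cdots P_1,\qquad \Delta(x):=\|x\|^2-\|Ax\|^2,\qquad D_t:=(I-P_t)P_{t-1}\cdots P_1 .$$

Thus $D_tx$ is the vector removed at step $t$ of a cycle started at $x$. By the Pythagorean theorem, that step lowers the squared norm by $\|D_tx\|^2$. Telescoping gives

$$x-P_t\cdots P_1x=\sum_{s=1}^tD_sx,\qquad \Delta(x)=\sum_{t=1}^T\|D_tx\|^2. \tag{1}$$

We first recall why a vector that loses little norm in a cycle is close to every subspace.

**Lemma 3** ([Evr+22])**.** *For every $x$ and $1\le t\le T$, we have $\|(I-P_t)x\|^2\le t\,\Delta(x)$.*

*Proof.* The left side is the squared distance from $x$ to the range of $P_t$, and that range contains $P_t\cdots P_1x$. By (1) and Cauchy–Schwarz, it is at most $\|\sum_{s\le t}D_sx\|^2\le t\,\Delta(x)$. □

The key step is to apply this to the displacement.

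**Lemma 4.** *For every $x$, the vector $z=x-Ax$ satisfies $\|z\|^2\le K\sqrt{\Delta(x)\,\Delta(z)}$.*

*Proof.* By (1), $z=\sum_tD_tx$, and $D_tx$ lies in the range of the orthogonal projection $I-P_t$. Cauchy–Schwarz and Lemma 3 therefore give

$$\|z\|^2=\sum_{t=1}^T\langle D_tx,(I-P_t)z\rangle\le\Big(\sum_{t=1}^T\|D_tx\|^2\Big)^{1/2}\Big(\sum_{t=1}^Tt\,\Delta(z)\Big)^{1/2}=K\sqrt{\Delta(x)\,\Delta(z)}.\qquad\square$$

**Lemma 5.** *For every $x$ and $m\ge1$, we have $\Delta(A^mx)\le K\|x\|^2/m$.*

*Proof.* For $j\ge0$ let $x_j=A^jx$ and $z_j=x_j-Ax_j$, so that $z_{j+1}=Az_j$. Define

$$\Phi_j:=K^2\|x_j\|^2+j^2\|z_j\|^2 .$$

By $a^2+b^2\ge2ab$ and then Lemma 4,

$$\begin{aligned}
\Phi_j-\Phi_{j+1}&=K^2\Delta(x_j)+(j+1)^2\Delta(z_j)-(2j+1)\|z_j\|^2\\
&\ge2(j+1)K\sqrt{\Delta(x_j)\Delta(z_j)}-(2j+1)\|z_j\|^2\ \ge\ 0 .
\end{aligned}$$

Hence $\Phi_m\le\Phi_0=K^2\|x\|^2$, and

$$\Delta(x_m)=\|x_m\|^2-\|x_m-z_m\|^2\le2\|x_m\|\,\|z_m\|\le\frac{\Phi_m}{Km}\le\frac{K\|x\|^2}{m}.\qquad\square$$

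*Proof of Theorem 1.* Let $P_t$ be the orthogonal projection onto $\ker X_t$, and let $e_n=w_n-w^*$. The solution space of task $t$ is $w^*+\ker X_t$, so learning that task multiplies the error by $P_t$. Thus $e_{mT}=A^me_0$, with $\|e_0\|\le1$. Since $X_t=X_t(I-P_t)$,

$$\|X_tw_{mT}-y_t\|=\|X_te_{mT}\|\le\|X_t\|\,\|(I-P_t)e_{mT}\|. \tag{2}$$

The right side vanishes for $t=T$. Using $\|X_t\|\le1$ and Lemmas 3 and 5,

$$F_S(mT)\le\frac1T\sum_{t=1}^{T-1}t\,\Delta(A^me_0)\le\frac{T-1}{2}\cdot\frac Km .$$

Finally, $2(T-1)^2K^2=T(T-1)(T^2-1)\le T^4$. □

## 4 The numerical range of a product of projections

As in [Pra+25], the polygon $\Pi_k$ arises from the spectrum of a cyclic shift. That proof treats unit vectors, aligns their phases, and compares a geometric mean with an arithmetic mean. We instead rescale the orbit of $x$, which is the usual way to relate a matrix product to a block cyclic matrix. This gives an exact identity for projections of any rank. For the converse we use the qubit states of [OBG24] and convexity, exactly as in [Pra+25, Theorem 7].

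*Proof of Theorem 2.* Let $k=T+1$.

**Containment.** Let $A=P_T\cdots P_1$ and $\|x\|=1$, and write $\langle Ax,x\rangle=z^k$ with $z\in\mathbb C$. Since $0\in\Gamma_k$, we may assume $z\ne0$. Set $v_0=x$ and $v_t=z^{-1}P_tv_{t-1}$ for $1\le t\le T$. Then

$$\langle v_{t-1},v_t\rangle=\langle P_tv_{t-1},v_t\rangle=z\|v_t\|^2,\qquad\langle v_T,v_0\rangle=z^{-T}\langle Ax,x\rangle=z\|v_0\|^2 .$$

Let $V=(v_0,\dots,v_T)\in(\mathbb C^d)^k$, and let $U$ be the cyclic shift, so that $UV=(v_T,v_0,\dots,v_{T-1})$. Adding the $k$ identities gives $\langle UV,V\rangle=z\|V\|^2$. The map $U$ is unitary and $U^k=I$. Expanding $V\neq0$ in an orthonormal eigenbasis of $U$ expresses $z$ as a convex combination of $k$th roots of unity. Hence $z^k\in\Gamma_k$.

**Complex realizations.** Fix $s\in[0,1]$ and put $z=1-s+s\omega$. The unit vectors $v_t=(\sqrt{1-s},\sqrt s\,\omega^{-t})\in\mathbb C^2$ satisfy $\langle v_{t-1},v_t\rangle=z$ and $v_k=v_0$. With $P_t=v_tv_t^*$ we get $Av_0=z^Tv_T$, so $\langle Av_0,v_0\rangle=z^k$. Also $0\in W(A)$, because $A$ is singular. The numerical range of any matrix is convex (the Toeplitz–Hausdorff theorem), so $rz^k\in W(A)$ for all $r\in[0,1]$.

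**Real realizations.** Given an orthogonal projection $P=R+iJ$ on $\mathbb C^2$, with $R$ and $J$ real, the matrix

$$\widetilde P=\begin{pmatrix}R&-J\\J&R\end{pmatrix}$$

is symmetric and idempotent, so it is an orthogonal projection on $\mathbb R^4$. The isometry $Lx=(x,-ix)/\sqrt2$ from $\mathbb C^2$ to $\mathbb C^4$ satisfies $\widetilde PL=LP$. Therefore $\langle\widetilde P_T\cdots\widetilde P_1Lx,Lx\rangle=\langle Ax,x\rangle$, and $W(A)\subseteq W(\widetilde P_T\cdots\widetilde P_1)$. □

## 5 Remarks on constants and normalization

**The leading constant.** Lemma 8 of [Swa+23] bounds $|z^m(1-z)|$ on $\Gamma_k$ by $(4/(e\pi^2)+o(1))\,k/m$. Combined with [CP17] and the reduction $F_S(mT)\le(T-1)\|A^m(I-A)\|$, it gives the asymptotic constant $4(1+\sqrt2)/(e\pi^2)\approx0.360$ in front of $T^2/m$. Theorem 1 gives $1/(2\sqrt2)\approx0.354$, with no error term.

**The operator bound.** The inequality $\Phi_m\le\Phi_0$ also gives $\|A^m(I-A)\|\le K/m$ for every product of $T$ real or complex orthogonal projections. This is the $O(T/m)$ estimate of [Swa+23], with an asymptotic constant about twice as large. Theorem 1 does not lose this factor, because $\Phi_m$ controls the product $\|x_m\|\,\|z_m\|$ directly.

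**Using both halves of a cycle.** The supplement of [Swa+23] gains an asymptotic factor of four from a half-cycle shift, due to [Evr+22], together with an eigenvalue computation. In our argument the shift alone gives this factor.

Let $T,m\ge2$ and $h=\lfloor T/2\rfloor$. Apply Lemma 5, with exponent $m-1$, to the product $P_h\cdots P_1P_T\cdots P_{h+1}$ and the vector $e_h$. By (1), the $T$ steps between times $(m-1)T+h$ and $mT+h$ have squared lengths summing to at most $K/(m-1)$. Split this sum as $E_-+E_+$, the parts before and after time $mT$. Both $e_{mT+t}$ and $e_{(m-1)T+t}$ lie in the range of $P_t$, so the argument of Lemma 3 gives

$$\|(I-P_t)e_{mT}\|^2\le\begin{cases}t\,E_+,&1\le t\le h,\\(T-t)\,E_-,&h<t\le T.\end{cases} \tag{3}$$

In each case the coefficients sum to at most $h(h+1)/2\le T(T+2)/8$. By (2),

$$F_S(mT)\le\frac{(T+2)K}{8(m-1)},$$

whose leading constant is $1/(8\sqrt2)$.

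**Averaged normalization.** The assumption $\|X_t\|\le1$ is not used in (2) or (3), and each coefficient in (3) is at most $T/2$. So for jointly realizable tasks of any scale and $T,m\ge2$,

$$F_S(mT)\le\frac{TK}{2(m-1)}\cdot\frac1T\sum_{t=1}^T\|X_t\|^2 .$$
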